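# Transfer Function Matching Needs $n^{\Theta(\sqrt n)}$ Samples to Learn Linear Dynamical Systems from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reyhanian and Haupt recover the Brunovsky weights of a linear dynamical system by solving one linear system built from estimated Markov parameters. We determine how the sample complexity of this step depends on the order $n$. Consider single-input single-output systems with bounded weights, Hankel singular values bounded away from zero, and spectral radius at most $1-1/n$. They can be learned from polynomially many samples. Nevertheless, the linear system with dense uniform frequencies needs $n^{\Theta(\sqrt n)}$ samples to reach constant accuracy, and we find the exact constant in the exponent. Every other fixed choice of frequencies also amplifies small errors by $n^{\Omega(\sqrt n)}$. We then allow $r$ rounds of Steiglitz–McBride reweighting, with optional damping. For each system in the class, the number of samples needed to learn the transfer function is the $r$-th root of the variance of its hidden state, up to polynomial factors. Hence order $\sqrt n$ rounds are necessary and sufficient for polynomial sample complexity.

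## 1 Introduction

Let a single-input single-output (SISO) system of order $n$ generate one trajectory through

$$\mathbf h_{t+1}=\mathbf A\mathbf h_t+\mathbf Bu_t,\qquad y_t=\mathbf C\mathbf h_t+Du_t+\zeta_t, \tag{1}$$

where $\mathbf h_t$ is hidden, $u_t$ is the input and $\zeta_t$ is noise. Reyhanian and Haupt [1] identify (1) in two stages. They first estimate $T$ Markov parameters from $N$ samples, by stochastic gradient descent (SGD) or least squares. They then match transfer functions at fixed frequencies, which gives a linear system for the weights in Brunovsky canonical form.

Their guarantee for the second stage [1, Theorem 4] involves the inverse of the smallest singular value of that linear system, which they do not estimate. We ask how small the resulting constant can be when the system itself is easy to learn.

### 1.1 Relevant Work

**Linear Dynamical Systems.** Least squares learns Markov parameters from polynomially many samples [2, 3]. The error of the Ho–Kalman realization depends polynomially on the inverse of the smallest Hankel singular value [2]. Known obstacles to learning the weights include near cancellation of poles and zeros [4, Section 6.1] and weak excitation [5]. These affect every estimator. Our hard example has all Hankel singular values equal to one.

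**Equation-Error Methods.** The linear system of [1] is a form of Levy's method [6]. Its uneven weighting of frequencies and its bias under noise are classical. They led to the iterations of Sanathanan and Koerner [7] and of Steiglitz and McBride [8]. The closest convergence result is by Stoica and Söderström [9], who prove global convergence at a sufficiently large signal-to-noise ratio. Related methods are asymptotically efficient after one reweighting [10, 11]. These results fix the system and then take a limit. We know of no earlier result giving the sharp dependence on $n$ or the number of rounds needed. Stability of equation-error models is due to Mullis and Roberts [12]. Its extension to autoregressive weights, and the Hankel form of the criterion that we use, can be found in Regalia [13].

**Zeros of Polynomials.** The exponent $\sqrt n$ comes from the Erdős–Turán inequality [14]. Its sharp constant is due to Amoroso and Mignotte [15] and Shu and Wang [16]. We need a local version with an $\ell_2$ constraint, and prove it by the test-function method described in [17]. Extremal polynomials with a prescribed zero were studied by Lachance, Saff and Varga [18].

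### 1.2 Summary of Our Contributions

The table lists our results when the last row of $\mathbf A$ has norm at most one and $\rho(\mathbf A)\le1-1/n$. In this case $N_\star=n^{\sqrt{n\log 2}}$.

| Recovery step | Quantity | Worst case | Result |
|---|---|---|---|
| One linear system, uniform frequencies | Samples to learn the weights | $N_\star^{1+o(1)}$ | Theorem 1 |
| One linear system, frequencies of [1] | Squared error amplification | at least $N_\star^{1-o(1)}$ | Theorem 2 |
| One linear system, best fixed frequencies | Squared error amplification | $N_\star^{\Theta(1)}$ | Theorem 2 |
| $r$ reweighted linear systems | Samples to learn the transfer function | $n^{O(1)}N_\star^{(1+o(1))/r}$ | Corollary 1 |

A stable characteristic polynomial of bounded norm can have a narrow notch on the unit circle, where its modulus is $n^{-\Theta(\sqrt n)}$. We show that one least-squares solve deepens the notch of the estimate by a factor of about $\sqrt N$, and no more. Our proofs use none of the theorems of [1].

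## 2 Problem Setup

**Notation.** We identify a power series with its coefficient sequence. Its $\ell_2$ norm is $\|f\|$, and $\|f\|_\infty$ is its maximum modulus on the unit circle. The series of finite norm form the Hardy space $H^2$. Unmarked integrals use the uniform probability measure on the circle. Let $\mathcal V$ be the real span of $w,\dots,w^n$, and put $f^\#(w)=w^nf(1/w)$ when $\deg f\le n$. The Hankel operator of $g$ is $(\mathcal H_gf)_i=\sum_{j\ge0}g_{i+j+1}f_j$, $i\ge0$.

**Setup.** In Brunovsky form, $\mathbf A$ is the companion matrix with last row $-[a_n,\dots,a_1]$, $\mathbf B$ is the last unit vector and $\mathbf C=[c_n,\dots,c_1]$. The vector $\boldsymbol\varrho$ collects these $2n$ weights. Set

$$a(w)=1+\sum_{i=1}^na_iw^i,\qquad c(w)=\sum_{i=1}^nc_iw^i,\qquad g=\frac ca=\sum_{t\ge1}\mathbf C\mathbf A^{t-1}\mathbf B\,w^t .$$

The characteristic polynomial is $q=a^\#$, and the transfer function is $D+g(1/z)$. Let $\sigma$ be the $n$-th singular value of $\mathcal H_g$.

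Fix $\beta>1/2$ and $R>0$, and define

$$\delta=n^{-\beta},\quad \rho=1-\delta,\quad M=2n/\delta,\quad \ell=\log(1+R^2),\quad N_\star=n^{(2\beta-1)\sqrt{\ell n}} .$$

The class $\mathcal S_n$ consists of the real systems with

$$\sum_{i=1}^na_i^2\le R^2,\qquad \rho(\mathbf A)\le\rho,\qquad \|g\|_\infty\le2,\qquad \sigma\ge\tfrac12 .$$

The initial state is zero, and all $u_t,\zeta_t$ are independent standard Gaussians. Let $\mathbf x_t=[u_t,\dots,u_{t-T+1}]'$, with $u_t=0$ for $t\le0$. Unless stated otherwise, $[\hat D,\hat g_1,\dots,\hat g_{T-1}]$ is the least-squares regression of $y_t$ on $\mathbf x_t$ over $1\le t\le N$, and $\hat g=\sum_{t=1}^{T-1}\hat g_tw^t$. This is the first stage of [1, Algorithm 5], which the SGD algorithms approximate. We take

$$T=\lceil n^{\beta+2}\rceil,\qquad T^4\le N\le 2^n .$$

The upper limit on $N$ keeps the truncation error negligible. All limits are as $n\to\infty$, and constants may depend on $\beta$ and $R$. "With high probability" means with probability tending to one, uniformly over $N$ and $\mathcal S_n$.

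**Lemma 1.** *With high probability,*

$$\|\hat g-g\|_\infty\le 3T/\sqrt N,\qquad |\hat g_{T-1}|\ge 1/(n\sqrt N), \tag{2}$$

*and all polynomials $f$ of degree at most $n$ satisfy*

$$(1-o(1))\|f\|\le\sqrt{N/T}\,\|\mathcal H_{\hat g}f\|\le(1+o(1))\|f\|+\sqrt{N/T}\,\|\mathcal H_gf\| . \tag{3}$$

The quantity that governs our results is

$$\kappa=\|1/a\| .$$

Its square is the stationary variance of each coordinate of $\mathbf h_t$.

**Proposition 1.** *Every system in $\mathcal S_n$ satisfies $\kappa^2\le\|1/a\|_\infty^2\le N_\star^{1+o(1)}$. There is an all-pass system $g_\star\in\mathcal S_n$, with all $n$ Hankel singular values equal to one, for which $\kappa^2=N_\star^{1+o(1)}$.*

## 3 Recovery of Weight Matrices from One Linear System

A *design* is a finite positive measure $\mu$ on the unit circle whose support has at least $2n$ points. It specifies the frequencies and the weight of each equation. The recovery step of [1] returns the coefficients $\hat{\boldsymbol\varrho}$ that minimize

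$$\int\big|\tilde a^\#(z)\,\hat g(1/z)-\tilde c^\#(z)\big|^2\,d\mu(z) \tag{4}$$

over polynomials of degree at most $n$ with $\tilde a(0)=1$ and $\tilde c(0)=0$. The pseudo-inverse in [1] allows complex coefficients. Restricting to real ones amounts to adding to $\mu$ its image under conjugation. The design suggested in [1] has unit masses at $e^{i\pi j/(2n)}$, $0\le j<2n$.

### 3.1 Uniform Frequencies

For the uniform measure, (4) equals $\|\tilde a\hat g-\tilde c\|^2$. Any grid of at least $T+n$ points equally spaced around the circle gives the same estimate.

**Theorem 1.** *Use the uniform design, and fix $\gamma\in(0,1)$.*

*(a) There is a constant $\varepsilon_\gamma>0$ such that, if the system is $g_\star$ and $N\le N_\star^{1-\gamma}$, then $\|\hat{\mathbf A}-\mathbf A\|_F\ge\varepsilon_\gamma$ with high probability.*

*(b) For every system in $\mathcal S_n$, if $N\ge N_\star^{1+\gamma}$, then $\|\hat{\boldsymbol\varrho}-\boldsymbol\varrho\|^2\le N_\star^{1+\gamma}/N$ with high probability.*

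### 3.2 Arbitrary Frequencies

When $\hat g=g$, every design returns $\boldsymbol\varrho$. Let $\mathbf J_{\mu,g}$ be the Jacobian of $\hat{\boldsymbol\varrho}$ at that point with respect to $\hat g_1,\dots,\hat g_{T-1}$, and put

$$\operatorname{amp}(\mu)=\sup_{g\in\mathcal S_n}\|\mathbf J_{\mu,g}\|_2^2 .$$

A bound $\|\hat{\boldsymbol\varrho}-\boldsymbol\varrho\|^2\le K\|\hat g-g\|^2$ can hold on $\mathcal S_n$ for small errors only if $K\ge\operatorname{amp}(\mu)$.

**Theorem 2.** *(a) There is a constant $\vartheta>0$ such that, for large $n$, every design satisfies $\operatorname{amp}(\mu)\ge N_\star^{\vartheta}$.*

*(b) The design of [1], with real or complex coefficients, satisfies $\operatorname{amp}(\mu)\ge N_\star^{1-o(1)}$. The uniform design satisfies $\operatorname{amp}(\mu)=N_\star^{1+o(1)}$.*

The lower bounds already hold for the single weight $a_1=-\operatorname{Tr}(\mathbf A)$.

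## 4 Reweighted Linear Systems and Convergence Analysis

Theorem 2 suggests letting the design depend on the data.

> **Algorithm 1: Reweighted linear systems**
>
> **Input:** $\hat g$, number of rounds $r$, damping $\lambda\ge0$. **Initialization:** $a^{(0)}=1$.
>
> **For** $j=1,\dots,r$: set $b=a^{(j-1)}$, and let $(a^{(j)},c^{(j)})$ minimize
> $$\|(\tilde a\hat g-\tilde c)/b\|^2+\lambda\|\tilde a/b\|^2\quad\text{over }\tilde a\in1+\mathcal V,\ \tilde c\in\mathcal V. \tag{5}$$
> **Output:** $g^{(r)}=c^{(r)}/a^{(r)}$ and its weights $\boldsymbol\varrho^{(r)}$.

Each round is a linear least-squares problem in $2n$ unknowns. With $\lambda=0$, this is the iteration of [7, 8], and its first round is the method of Section 3.1. The next two statements are deterministic and hold for every system in $\mathcal S_n$.

**Proposition 2.** *Let $\hat g$ be any real polynomial of degree $T-1\ge n^2+n$ with $\hat g(0)=0$, and put $S=\|\hat g\|_\infty^2/\hat g_{T-1}^2$. Let $\lambda\ge0$. If $\|g^{(r)}-g\|_\infty\le\sigma/2$ or $\|g^{(r)}-g\|\le\sigma/(2\sqrt M)$, then*

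$$(16S)^r\ge\min\{2^n,\ \kappa^2/(4M)\}.$$

**Proposition 3.** *Let $\hat g$ be any real power series with $\hat g(0)=0$ and $\|\hat g-g\|_\infty\le\epsilon$, where $\epsilon>0$. Take $\lambda=r\epsilon^2$, or take $r=1$ and $\lambda=0$. Put*

$$\chi=3\epsilon\|a\|\sqrt{rM}/\sigma,\qquad \Delta=2\chi+\sqrt M\,\kappa\,\chi^r .$$

*If $\Delta\le1/2$, then $\|g^{(r)}-g\|_\infty\le6\Delta$ and $\|\boldsymbol\varrho^{(r)}-\boldsymbol\varrho\|\le6\|a\|\Delta$.*

For the least-squares first stage, the two bounds match system by system.

**Theorem 3.** *There is a constant $K$ such that the following hold with high probability for every system in $\mathcal S_n$ and every $1\le r\le n$.*

*(a) If $N\le n^{-K}\kappa^{2/r}$, then for every $\lambda\ge0$,*
$$\|g^{(r)}-g\|_\infty>1/4\quad\text{and}\quad\|g^{(r)}-g\|>1/(4\sqrt M).$$

*(b) If $N\ge n^{K}\kappa^{2/r}$ and $\lambda=9rT^2/N$, then*
$$\|g^{(r)}-g\|_\infty^2+\|\boldsymbol\varrho^{(r)}-\boldsymbol\varrho\|^2\le n^K\kappa^{2/r}/N .$$
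*For $r=1$, this also holds with $\lambda=0$.*

Combining this with Proposition 1 gives the worst case.

**Corollary 1.** *With the best damping, Algorithm 1 learns every transfer function in $\mathcal S_n$ to uniform accuracy $1/4$ with sample complexity $n^{O(1)}N_\star^{(1+o(1))/r}$. This is polynomial in $n$ if and only if $r=\Omega(\sqrt n)$. With $r=\lceil\sqrt n\rceil$, it also learns the weights from polynomially many samples.*

Thus the losses in Theorems 1 and 2 are caused by the recovery step alone.

**Remark 1.** Proposition 2 applies directly to online SGD with step size $\eta$. The last update adds $\eta\zeta_Nu_{N-T+1}$ to $\hat g_{T-1}$, and $\zeta_N$ is independent of everything else. Hence $|\hat g_{T-1}|\ge\eta/n$ with high probability. On that event, if $\|\hat g\|_\infty\le3$, accuracy $1/4$ requires $\eta\le12n(2\sqrt M/\kappa)^{1/r}$. For $g_\star$ and $r=1$, this forces $\eta\le N_\star^{-1/2+o(1)}$.

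## 5 Concluding Remarks and Future Directions

No fixed choice of frequencies gives the linear system of [1] a polynomial error constant, even on well-conditioned systems with bounded weights. Reweighting repairs it, at the price of order $\sqrt n$ rounds.

Several questions remain. For nonuniform designs, our lower bound concerns first-order amplification, and we do not determine the best value of $\vartheta$. For $r\ge2$, our lower bound concerns the transfer function rather than the weights, and our upper bound uses damping. We have also not extended the upper bounds to several inputs or outputs.

## Appendix A: Preliminary Bounds

Call $b\in1+\mathcal V$ *stable* if it has no zero in the closed unit disc. Then $B_b=b^\#/b$ is a Blaschke product of degree $n$. We use two standard facts [20]:

- The orthogonal complement of $B_bH^2$ in $H^2$ is $\{f/b:\deg f<n\}$.
- Each $F$ in this complement satisfies $|F|^2\le|B_b'|\,\|F\|^2$ on the circle.

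Since $|B_a'|\le n(1+\rho)/(1-\rho)\le M$, applying these to $a$ and $a^2$ gives

$$\|f/a^m\|_\infty\le\sqrt{mM}\,\|f/a^m\|\qquad\text{if }f(0)=0,\ \deg f\le mn,\ m\in\{1,2\}. \tag{6}$$

### A.1 Two Lemmas

The first lemma is a quantitative form of the stability theorem of [12].

**Lemma 2.** *Let $Q$ be a positive semidefinite quadratic or Hermitian form on polynomials of degree at most $d$, with $Q(wf)\ge Q(f)$ whenever $\deg f<d$. Let $\phi$ minimize $Q$ subject to $\phi(0)=1$, and suppose $L=Q(\phi)>0$. Then $\phi$ has no zero in the closed disc, and $L\|f/\phi\|^2\le Q(f)$ for all $f$ of degree at most $d$.*

*Proof.* The polynomial $\phi$ is $Q$-orthogonal to all polynomials vanishing at zero. Put $f^{[0]}=f$, and define $f^{[j+1]}$ by $f^{[j]}=f^{[j]}(0)\phi+wf^{[j+1]}$. Then

$$Q(f^{[j]})=L|f^{[j]}(0)|^2+Q(wf^{[j+1]})\ge L|f^{[j]}(0)|^2+Q(f^{[j+1]}).$$

The numbers $f^{[j]}(0)$ are the Taylor coefficients of $f/\phi$, so summing proves the inequality. Taking $f=1$ gives $1/\phi\in H^2$, which excludes zeros in the closed disc. ∎

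**Lemma 3.** *Let $b$ be stable.*

*(i) If $\hat g$ is a bounded real power series with $\hat g(0)=0$, and $\tilde a$ is real of degree at most $n$, then*
$$\min_{\tilde c\in\mathcal V}\|(\tilde a\hat g-\tilde c)/b\|=\|\mathcal H_{\hat g}(\tilde a^\#/b)\| .$$

*(ii) For $\tilde a\in1+\mathcal V$ and $\tilde c\in\mathcal V$,*
$$\sigma\|\tilde a/a-1\|\le\|b/a\|_\infty\|(\tilde ag-\tilde c)/b\| .$$

*(iii) Let $a$ be stable with $a_n=0$. Let $\|\psi\|_\infty\le1/2$, where $a\psi$ is a real polynomial of degree less than $n$. The system with $c^\#=a(1-\psi)$ has $\|g\|_\infty\le3/2$ and $\sigma\ge1/2$. If $\psi=0$, its $n$ Hankel singular values equal one.*

*Proof.* (i) The minimum is the norm of the projection of $\tilde a\hat g/b$ onto $wB_bH^2$. This is the norm of the part of $\tilde a\hat g/(wb^\#)$ with nonnegative frequencies. On the circle, $\tilde a/b^\#=f(1/w)$ with $f=\tilde a^\#/b$. The coefficients in question are therefore $(\mathcal H_{\hat g}f)_i$.

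(ii) The kernel of $\mathcal H_g$ contains $B_aH^2$, and equals it because the rank is $n$. By (i),

$$\|(\tilde ag-\tilde c)/b\|\ge\sigma\operatorname{dist}(\tilde a^\#/b,B_aH^2).$$

Multiplication by $b/a$ preserves $B_aH^2$, so

$$\operatorname{dist}(\tilde a^\#/a,B_aH^2)\le\|b/a\|_\infty\operatorname{dist}(\tilde a^\#/b,B_aH^2).$$

Finally, $\tilde a^\#/a=B_a+(\tilde a^\#-a^\#)/a$. The second term is orthogonal to $B_aH^2$ and has norm $\|\tilde a/a-1\|$.

(iii) Here $g(1/z)=(1-\psi(z))/B_a(z)$, which bounds $\|g\|_\infty$. The entries of $\mathcal H_gf$ are the negative Fourier coefficients of $g(1/z)f(z)$. Thus

$$\|\mathcal H_gf\|=\operatorname{dist}((1-\psi)f,B_aH^2)\ge\tfrac12\operatorname{dist}(f,B_aH^2).$$

For $\psi=0$, the equality shows that $\mathcal H_g$ is a partial isometry. ∎

### A.2 Proof of Lemma 1

We first bound the truncation error. On $|w|=1+\delta/2$, each factor of $B_a$ has modulus at most $3$. The function $g/B_a=c/a^\#$ is analytic outside the disc, including at infinity, so its modulus there is at most $2$. Cauchy's estimate now gives, for both $F=g$ and $F=wB_a^2$,

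$$\sum_{t\ge t_0}|F_t|\le6\delta^{-1}9^ne^{-0.4\delta t_0}. \tag{7}$$

For $t_0=T$ and large $n$, this is at most $e^{-n^2/3}$.

Let $\mathbf X$ have rows $\mathbf x_t'$. The matrix $\mathbf X'\mathbf X$ has mean $\operatorname{diag}(N,\dots,N-T+1)$, and its entries have variance at most $2N$. Since $N\ge T^4$, Chebyshev's inequality gives $\|\mathbf X'\mathbf X/N-\mathbf I\|_F\le T^{-3/4}$ with high probability.

Condition on such inputs. By (7), the estimator has bias of norm at most $2e^{-n^2/3}$. Its centered part is $(\mathbf X'\mathbf X)^{-1/2}$ times a standard Gaussian vector. Hence, with high probability,

$$\sqrt N\,(\hat g_t-g_t)_{1\le t<T}=\xi+\xi',\qquad\|\xi\|\le2\sqrt T,\qquad\|\xi'\|\le1,$$

where $\xi$ is standard Gaussian. Cauchy–Schwarz and (7) give the first bound in (2). The second holds because $\hat g_{T-1}$ is conditionally Gaussian with variance at least $1/(2N)$.

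For $\deg f\le n$, we also get

$$\|\sqrt N(\mathcal H_{\hat g}-\mathcal H_g)f-\mathcal H_\xi f\|\le2\sqrt{n+1}\,\|f\| .$$

The Gram matrix of the first $n+1$ columns of $\mathcal H_\xi$ has mean $\operatorname{diag}(T-1,\dots,T-1-n)$ and entries of variance at most $2T$. As $n^2=o(T)$, it is within $o(T)$ of $T\mathbf I$ in norm with high probability. This gives the upper bound in (3).

The same holds after deleting the first $\lceil T/\log n\rceil$ rows. By (7) and $N\le2^n$, the remaining rows of $\sqrt N\mathcal H_g$ have norm $o(1)$. This gives the lower bound. ∎

## Appendix B: Bounding the State Variance

This appendix proves Proposition 1.

### B.1 The Example

Let $k=\lfloor\sqrt{\ell n}-\ell\rfloor$. Let $P$ have least norm among real polynomials of degree at most $n-1$ that are divisible by $(1-w)^k$ and have $P(0)=1$. Lemma 2, with $Q(f)=\|(1-w)^kf\|^2$, shows that $P$ has no zero in the open disc.

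The $m\times m$ Toeplitz determinant with symbol $|1-w|^{2k}$ is the $2k$-th moment of the characteristic polynomial of a Haar unitary matrix. It equals $\prod_{j=0}^{m-1}j!\,(j+2k)!/((j+k)!)^2$ [19]. The minimum $\|P\|^2$ is the ratio of the determinants of sizes $n-k$ and $n-k-1$. Therefore

$$\|P\|^2=\frac{(n-1+k)!\,(n-1-k)!}{((n-1)!)^2}\le e^{k^2/(n-k)}\le e^\ell .$$

Put $a_\star(w)=P(\rho w)$ and $g_\star=a_\star^\#/a_\star$. By Lemma 3(iii), $g_\star$ lies in $\mathcal S_n$ and has unit Hankel singular values.

Taylor's formula at $1$ and Bernstein's inequality $\|P^{(k)}\|_\infty\le n^k\|P\|_\infty$ give

$$|P(w)|\le\sqrt n\,e^{\ell/2}\big(en|1-w|/k\big)^k\qquad(|w|\le1). \tag{8}$$

In particular,

$$|P(w)|\le N_\star^{-1/2+o(1)}\qquad(|w|\le1,\ |1-w|\le4\delta). \tag{9}$$

This applies to $a_\star(e^{i\theta})$ for $|\theta|\le\delta$. Hence $\kappa^2\ge N_\star^{1-o(1)}$.

### B.2 The Upper Bound

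Write $a=\prod_j(1-p_jw)$ with $|p_j|\le\rho$. We will not use that $a$ is real, so by rotation it suffices to bound $|a(1)|$ from below. On the circle, $U=\log|a|$ satisfies

$$\int U=0,\qquad\int e^{2U}\le e^\ell,\qquad U\le O(\log n).$$

Put $\tau=(n\log n)^{-1/2}$ and $\alpha=\sqrt{\ell/n}$.

**Counting nearby poles.** Let $k_0$ be the number of poles with $|1-p_j|\le\tau$. Define

$$F(w)=\sqrt{s^2+\alpha^2}-s=\frac{\alpha^2}{\sqrt{s^2+\alpha^2}+s},\qquad s=\frac{1-w}{1+w}.$$

In the disc, $F$ is analytic with real coefficients and positive real part. Also $F(0)\le\alpha^2/2$, and $F(w)=(1+o(1))\alpha$ when $|1-w|\le\tau$. We have

$$2wF'(w)=(1-s^2)\big(1-s/\sqrt{s^2+\alpha^2}\big).$$

This function has only two inverse-square-root singularities on the circle, so it lies in $H^1$. Let $\varphi$ be its real part on the circle. Then $\int\varphi=0$, and comparing Fourier coefficients gives

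$$\sum_j\operatorname{Re}F(p_j)=nF(0)-\int U\varphi=nF(0)+\int U\,(1+\alpha^2-\varphi).$$

Write $t=\tan(\theta/2)$ for $w=e^{i\theta}$. Let $I$ be the arc $|t|<\alpha$, which has measure $O(\alpha)$. On $I$ we have $\varphi=1+t^2$, and elsewhere $\varphi\le0$. Thus $1+\alpha^2-\varphi=\mathbf 1_{I^c}+\varphi_1$, with $\varphi_1\ge0$ and $\int\varphi_1=O(\alpha)$.

Jensen's inequality gives $\int_{I^c}U\le\ell/2+O(\alpha)$, and $\int U\varphi_1\le O(\alpha\log n)$. Hence $(1-o(1))k_0\alpha\le\ell+o(1)$, that is,

$$k_0\le(1+o(1))\sqrt{\ell n}.$$

**Moving to the circle.** Since $\int|U|=2\int\max(U,0)\le e^\ell$, the Taylor coefficients of $\log a$ are bounded by $2e^\ell$. At $x=1-\tau$, this gives $|\log a(x)|=O(1/\tau)$ and

$$\sum_j\frac{1-x^2|p_j|^2}{|1-xp_j|^2}=n-2\operatorname{Re}\frac{xa'(x)}{a(x)}=O(\tau^{-2}).$$

If $|1-p_j|>\tau$, then $|1-xp_j|\le2|1-p_j|$, and so

$$\frac{|1-xp_j|^2}{|1-p_j|^2}=x+\tau\frac{1-x|p_j|^2}{|1-p_j|^2}\le1+4\tau\frac{1-x^2|p_j|^2}{|1-xp_j|^2}.$$

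Together, these poles contribute at most $O(1/\tau)$ to $\log|a(x)/a(1)|$. Each of the other $k_0$ poles contributes at most $\log(2\tau/\delta)$. Therefore

$$-\log|a(1)|\le k_0\log(2\tau/\delta)+O(\sqrt{n\log n})\le(\tfrac12+o(1))\log N_\star .\qquad∎$$

We record one consequence:

$$\|a_\star\|\to e^{\ell/2}. \tag{10}$$

Otherwise, along a subsequence, the upper bound would apply to $a_\star$ with a smaller $\ell$ and contradict Section B.1.

## Appendix C: Convergence Analysis

Consider a round with stable $b$. By Lemma 3(i), minimizing (5) over $\tilde c$ leaves

$$Q(\tilde a)=\|\mathcal H_{\hat g}(\tilde a^\#/b)\|^2+\lambda\|\tilde a/b\|^2 .$$

If $\deg f<n$, then $f^\#=w\,(wf)^\#$. Moreover, $\mathcal H_{\hat g}(wF)$ is $\mathcal H_{\hat g}F$ with its first entry deleted. Hence $Q(wf)\ge Q(f)$. Let $L_j$ be the minimum in round $j$. If $L_j>0$, Lemma 2 shows that $a^{(j)}$ is stable and

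$$L_j\|f/a^{(j)}\|^2\le Q(f)\qquad(\deg f\le n). \tag{11}$$

We use (11) with $f=1$ for the lower bound and with $f=a$ for the upper bound.

### C.1 Proof of Proposition 2

In round $j$, put $F(w)=w^{T-1}\hat g(1/w)\,(a^{(j)})^\#(w)/b(w)$. The entries of $\mathcal H_{\hat g}((a^{(j)})^\#/b)$ are $F_{T-2},\dots,F_0$, followed by zeros. Since $a^{(j)}/b$ has constant term one,

$$L_j\ge\lambda+\sum_{t<T-1}F_t^2 .$$

The function $F$ vanishes at zero to order at most $n<T-1$. Hence $L_j>0$, and all iterates are stable by induction. In particular, $\|a^{(j)}\|_\infty\le2^n$.

Assume $(16S)^r\le2^n$, since otherwise there is nothing to prove. We show by induction that $X_j=\|1/a^{(j)}\|^2$ is at most $(16S)^j$. We have $X_0=1$, and the induction hypothesis gives

$$\|F\|^2\le\hat g_{T-1}^2\,S\,4^nX_{j-1}\le\hat g_{T-1}^2\,8^n/2 .$$

Choose $x\in(0,1)$ with $x^{2n}=1/8$. The polynomial $(a^{(j)})^\#$ is monic of degree $n$, and $b$ is stable. Jensen's formula therefore gives $\int\log|F(xw)|\ge\log(|\hat g_{T-1}|x^n)$. Using $T-1\ge n^2+n$, we get

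$$\frac{\hat g_{T-1}^2}{8}\le\|F(x\,\cdot)\|^2\le\sum_{t<T-1}F_t^2+8^{-(n+1)}\|F\|^2 .$$

Thus $L_j\ge\lambda+\hat g_{T-1}^2/16$. Now (11) with $f=1$ completes the induction:

$$X_j\le\frac{\|\hat g\|_\infty^2+\lambda}{\hat g_{T-1}^2/16+\lambda}\,X_{j-1}\le16S\,X_{j-1}.$$

Let $Z=\|a^{(r)}/a-1\|$. Lemma 3(ii) with $b=a$ gives $\sigma Z\le\|(a^{(r)}/a)(g-g^{(r)})\|$. The right side is at most $(1+Z)\|g-g^{(r)}\|_\infty$. By (6), it is also at most $(1+\sqrt MZ)\|g-g^{(r)}\|$. Either hypothesis therefore gives $Z\le1$. By (6), $\|a^{(r)}/a\|_\infty\le2\sqrt M$, and so $\kappa^2\le4MX_r\le4M(16S)^r$. ∎

### C.2 Proof of Proposition 3

First let $\lambda=r\epsilon^2$, so that $L_j\ge\lambda>0$. Put $Y_j=\|a/a^{(j)}\|^2$. Evaluating (5) at the true pair gives

$$L_j\le Q(a)\le(\epsilon^2+\lambda)Y_{j-1}.$$

By (11), $Y_j\le(1+1/r)Y_{j-1}$. As $Y_0=\|a\|^2$, we obtain $L_j\le e\lambda\|a\|^2$ for $j\le r$. Replacing $\hat g$ by $g$ in the residual costs at most $\epsilon\|a^{(j)}/a^{(j-1)}\|$. Since $\epsilon^2\le\lambda$,

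$$\big\|(a^{(j)}g-c^{(j)})/a^{(j-1)}\big\|\le\sqrt{2L_j}\le\sigma\chi/\sqrt M . \tag{12}$$

Let $W_j=\|a^{(j)}/a-1\|_\infty$. Lemma 3(ii), (6) and (12) give

$$W_j\le\chi(1+W_{j-1}),\qquad W_0\le\sqrt M\kappa .$$

As $\chi\le1/4$, it follows that $W_r\le\chi(1+W_{r-1})\le\Delta$. Then (12), and (6) with $m=2$, give

$$\big\|(a^{(r)}g-c^{(r)})/a\big\|_\infty\le\sqrt2\,\sigma\Delta\le2\sqrt2\,\Delta,$$

where we used $\sigma\le\|g\|_\infty\le2$. Dividing by $|a^{(r)}/a|\ge1/2$ bounds the transfer function error by $6\Delta$. For the weights, $\|a^{(r)}-a\|\le\|a\|\Delta$, and

$$\|c^{(r)}-c\|\le\|c^{(r)}-a^{(r)}g\|+2\|a^{(r)}-a\|\le(2\sqrt2+2)\|a\|\Delta .$$

Now let $r=1$ and $\lambda=0$. Comparison with the true pair gives

$$\|a^{(1)}g-c^{(1)}\|\le\epsilon\|a\|+\epsilon\|a^{(1)}\|\le\epsilon\|a\|(2+W_1).$$

By Lemma 3(ii) and (6), $W_1\le\chi(1+W_0)(2+W_1)/3\le(2+W_1)/6$. Hence $W_1\le1$, the left side of (12) is again at most $\sigma\chi/\sqrt M$, and the same conclusion follows. ∎

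### C.3 Proof of Theorem 3

Work on the event (2).

(a) We have $S\le9n^2N$. For $K$ large enough, the hypothesis gives $(16S)^r<\kappa^2/(4M)$, which is less than $2^n$ by Proposition 1. Apply Proposition 2 and $\sigma\ge1/2$.

(b) Apply Proposition 3 with $\epsilon=3T/\sqrt N$, so that $\chi\le n^{O(1)}/\sqrt N$. For $K$ large enough, $\chi\kappa^{1/r}\le1$. Since $\kappa\ge1$,

$$\Delta\le(2+\sqrt M)\chi\kappa^{1/r}\le n^{O(1)}\kappa^{1/r}/\sqrt N .$$

The exponent $O(1)$ does not depend on $K$. Enlarging $K$ gives $\Delta\le1/2$ and the stated bound. ∎

## Appendix D: Lower Bounds for One Linear System

### D.1 Proof of Theorem 1

Part (b) follows from Theorem 3(b) and Proposition 1.

For (a), Lemma 3(i) shows that $\hat a$ minimizes $\|\mathcal H_{\hat g}\tilde a^\#\|$. By (3), every $\tilde a\in1+\mathcal V$ satisfies

$$\|\hat a\|\le(1+o(1))\big(\|\tilde a\|+\sqrt N\,\|\mathcal H_g\tilde a^\#\|\big). \tag{13}$$

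We construct a false denominator $\tilde a$ that is shorter than $a_\star$ and makes the last term negligible.

Take $P$ and $k$ from Section B.1. Put $m=2\lfloor\gamma k/4\rfloor$ and $\alpha=k/(24n)$. With $\mathrm{Ch}_m$ the Chebyshev polynomial of degree $m$, define

$$V(w)=\frac{\mathrm{Ch}_m(x(w))}{\mathrm{Ch}_m(i\alpha)},\qquad x(w)=i\alpha\frac{1+w}{1-w}.$$

Since $m$ is even, $V$ has real coefficients. It is bounded at infinity, $V(0)=1$, and its only pole is at $1$, of order $m\le k$. Thus $\tilde a(w)=(PV)(\rho w)$ lies in $1+\mathcal V$. Also

$$|\mathrm{Ch}_m(i\alpha)|=\cosh(m\operatorname{arsinh}\alpha)\to\Lambda:=\cosh(\gamma\ell/48)>1 .$$

We use the bound $|\mathrm{Ch}_m(x)|\le(3\max\{1,|x|\})^m$, valid for complex $x$.

**The norm of $\tilde a$.** On the circle, $x(w)$ is real. Where $|x|\le1$, we have $|V|\le1/\Lambda+o(1)$. Elsewhere $1<|x|\le2\alpha/|1-w|$, so $|V|\le(6\alpha/|1-w|)^k$. There, (8) gives $|PV|\le\sqrt n\,e^{\ell/2}(e/4)^k=o(1)$. Hence

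$$\|\tilde a\|\le\|PV\|\le e^{\ell/2}/\Lambda+o(1).$$

**The residual of $\tilde a$.** The function $\tilde ag_\star=q(w)V(\rho w)$ is a polynomial of degree at most $n$ plus its principal part at $1/\rho$. By Lemma 3(i), $\|\mathcal H_g\tilde a^\#\|$ is the norm of its coefficients beyond degree $n$. This is at most the norm of the principal part.

Consider the contour $|w-1/\rho|=\delta/2$, which has distance at least $\delta/2$ from the disc. By Cauchy's formula, the principal part is bounded on the disc by the maximum of $|q(w)V(\rho w)|$ on this contour. On the contour, (9) and $n\delta=o(\sqrt n)$ give

$$|q(w)|=|w|^n|P(\rho/w)|\le N_\star^{-1/2+o(1)},\qquad|V(\rho w)|\le(36\alpha/\delta)^m=N_\star^{\gamma/4+o(1)} .$$

For $N\le N_\star^{1-\gamma}$, it follows that $\sqrt N\|\mathcal H_g\tilde a^\#\|\to0$. By (10) and (13),

$$\|\hat{\mathbf A}-\mathbf A\|_F=\|\hat a-a_\star\|\ge e^{\ell/2}(1-1/\Lambda)-o(1).\qquad∎$$

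### D.2 Proof of Theorem 2

The upper bound for the uniform design follows from Propositions 1 and 3, with $r=1$, $\lambda=0$ and $\epsilon\to0$. Here we use $\|v\|_\infty\le\sqrt T\|v\|$ for perturbations $v$ of degree less than $T$.

For the lower bounds, let $a$ satisfy the first two conditions defining $\mathcal S_n$. Assume that $a_n=0$ and that $q=a^\#$ has a multiple zero $p$ with $|p|=\rho$. Put $d\nu=d\mu/|q|^2$. Let $\Phi_\mu$ minimize $\int|\Phi|^2d\mu$ among complex polynomials of degree at most $2n$ with $\Phi(0)=1$, and define $\Phi_\nu$ likewise.

**Step 1: the derivative.** The residual in (4) vanishes at $\hat g=g$. The derivative $(\dot a,\dot c)$ of the solution in a direction $v$ therefore minimizes

$$\int|q(z)^2v(1/z)-f(z)|^2d\nu(z),\qquad f=q\dot c^\#-c^\#\dot a^\# . \tag{14}$$

Since $q$ and $c^\#$ are coprime, $(\dot a,\dot c)\mapsto f$ is a bijection onto the polynomials of degree less than $2n$. In particular, (4) has full column rank at $g$, so its solution is differentiable there. The optimal $f$ depends on $a$, $\mu$ and $v$, but not on $c$.

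**Step 2: three numerators.** Put $\psi_0=0$ and

$$\psi_1=\frac{\delta B_a}{4}\Big(\frac1{z-p}+\frac1{z-\bar p}\Big),\qquad\psi_2=\frac{\delta B_a}{4i}\Big(\frac1{z-p}-\frac1{z-\bar p}\Big).$$

By Lemma 3(iii), the three systems with $c^\#=a(1-\psi_s)$ lie in $\mathcal S_n$. Multiply the formula for $f$ in (14) by $(1+\psi_s)/(aq)$ and integrate around the circle. The function $\psi_s^2/q$ is analytic in the disc because $p$ and $\bar p$ are multiple zeros of $q$. Also $\frac1{2\pi i}\oint\dot a^\#/q\,dz=\dot a_1$. For system $s$, we obtain

$$\dot a_1^{[s]}=-\frac1{2\pi i}\oint\frac{(1+\psi_s)f}{aq}\,dz .$$

Cauchy's formula gives $\dot a_1^{[1]}+i\dot a_1^{[2]}-(1+i)\dot a_1^{[0]}=-\delta f(p)/(2a(p)^2)$. Hence

$$\max_s|\dot a_1^{[s]}|\ge\frac{\delta|f(p)|}{8|a(p)|^2}. \tag{15}$$

**Step 3: the perturbation.** For the unit vector $v=wB_a^2$, the integrand in (14) is $|a^2-zf|^2$. Thus $f=(a^2-\Phi_\nu)/z$.

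We must truncate $v$ to degrees less than $T$, which does not increase its norm. Let $v_{\ge T}$ be the discarded tail. Up to reversal of coefficients and sign, the change in $f$ is a weighted least-squares approximant, of degree less than $2n$, to $a^2v_{\ge T}/w$. The latter is a polynomial of degree less than $T+2n$. By (7), its $\ell_1$ norm is at most $4^ne^{-n^2/3}$.

By Cramer's rule and the Cauchy–Binet formula, a weighted least-squares approximant is an average of interpolants at $2n$ nodes. For nodes on the circle, Newton's formula bounds the $\ell_1$ norm of the interpolant of $w^t$ by $\sum_{j<2n}\binom tj2^j\le(2t+1)^{2n}$. Since $|a(p)|\ge\delta^n$, truncation changes $f(p)/a(p)^2$ by at most $e^{O(n\log n)-n^2/3}=o(1)$, uniformly in $\mu$.

**Step 4: comparing the two measures.** Let $m_-$ and $m_+$ be the minimum and maximum of $|a|=|q|$ on the circle. We claim that $\|\Phi_\mu/\Phi_\nu\|\le m_+/m_-$. If the support has exactly $2n$ points, then $\Phi_\mu=\Phi_\nu$. Otherwise, Lemma 2 gives

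$$\|\Phi_\mu/\Phi_\nu\|^2\le\frac{\int|\Phi_\mu|^2d\nu}{\int|\Phi_\nu|^2d\nu}\le\frac{m_+^2\int|\Phi_\mu|^2d\mu}{m_-^2\int|\Phi_\nu|^2d\mu}\le\frac{m_+^2}{m_-^2}.$$

Every $F\in H^2$ satisfies $|F(p)|\le\|F\|/\sqrt\delta$. With (15) and Step 3, this yields

$$\sqrt{\operatorname{amp}(\mu)}\ge\frac\delta8\left(\frac{\sqrt\delta\,m_-\,|\Phi_\mu(p)|}{m_+\,|a(p)|^2}-2\right). \tag{16}$$

**Step 5: proof of (b).** Take $a=a_\star$ and $p=\rho$. Proposition 1 and (9) give $m_-/(m_+|a(p)|^2)\ge N_\star^{1/2-o(1)}$. It remains to show that $|\Phi_\mu(\rho)|\ge n^{-O(1)}$.

- For the uniform design, $\Phi_\mu=1$.
- For the design of [1] with complex coefficients, $\Phi_\mu$ vanishes at the nodes. Hence $|\Phi_\mu(\rho)|^2=(1-\rho^{4n})(1-\rho)/(1+\rho)\ge\delta^2/2$.
- With real coefficients, $\mu$ has total mass $4n$, and mass at least one at each $4n$-th root of unity except $-1$. So $\int|\Phi_\mu|^2d\mu\ge4n\|\Phi_\mu\|^2-|\Phi_\mu(-1)|^2\ge2n-1$. Lemma 2 with $f=1$ gives $\|1/\Phi_\mu\|\le2$, and thus $|\Phi_\mu(\rho)|\ge\sqrt\delta/2$.

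**Step 6: proof of (a).** By the maximum principle, some $p=\rho e^{i\theta}$ has $|\Phi_\mu(p)|\ge1$. We construct a real system with a notch there.

Let $d=\lfloor\sqrt n\rfloor$ and $F(t)=\sin^2(dt/2)/(d^2\sin^2(t/2))$. For $|t|\le\pi$, the standard Fejér kernel estimates are

$$F(t)\le\pi^2/(dt)^2,\qquad 1-F(t)\asymp\min\{1,d^2t^2\}.$$

They give $-\int\log(1-F)=O(1/d)$. By the Fejér–Riesz theorem, there is a real polynomial $P_0$ of degree less than $d$, without zeros in the open disc, such that $P_0(0)=1$ and $|P_0(e^{it})|^2$ is proportional to $1-F(t)$. Jensen's formula gives $\|P_0\|_\infty=e^{O(1/d)}$. Moreover,

$$|P_0(w)|\asymp\min\{1,d|1-w|\}\qquad(|w|\le1). \tag{17}$$

Indeed, the ratio of $P_0$ to $d(1-w)/(1+d(1-w))$ is analytic and zero-free in the closed disc, and has modulus $\asymp1$ on the circle.

Put $k=\lfloor\vartheta_0\sqrt n\rfloor$ and

$$a(w)=\big[P_0(\rho e^{i\theta}w)\,P_0(\rho e^{-i\theta}w)\big]^k .$$

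For a small constant $\vartheta_0>0$, this real polynomial has degree less than $n$ and $m_+\le e^{\ell/2}$. It meets all our assumptions on $a$.

Let $\Omega=d\delta\min\{1,d(\delta+|\sin\theta|)\}$. Each point of modulus $\rho$ is at distance at least $\delta$ from both points $e^{\pm i\theta}$, and at least $|\sin\theta|$ from one of them. The point $\rho p$ is within $2\delta$ of one and within $2(\delta+|\sin\theta|)$ of the other. By (17),

$$m_-\ge e^{-O(k)}\Omega^k,\qquad|a(p)|\le e^{O(k)}\Omega^k .$$

Since $\Omega\le n^{1/2-\beta}$, (16) gives $\operatorname{amp}(\mu)\ge n^{(2\beta-1-o(1))k}$, uniformly in $\mu$. This proves (a) with $\vartheta=\vartheta_0/(2\sqrt\ell)$. ∎
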